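\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\prom}{prom}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Unavoidable Biases in Conditioning\\ Random Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

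\begin{abstract}
Constrained generation from an autoregressive model usually misses some valid sequences and misweights the others. Worst-case hardness does not say which sequences are missed, or how much of this bias is unavoidable for a typical model. We answer both questions for random models accessed through queries, when the constraint is read off a sample of the model, as in inpainting. Each valid sequence has a \emph{profile}: in the simplest case, its cumulative surprisal minus the information imposed so far by the constraint. Its \emph{prominence} is the largest height by which the profile first rises and then falls. Up to polynomial factors in $N$ and the length, no procedure with $N$ queries reaches the sequences of prominence above $\log N$, and a stochastic beam has no bias beyond their total mass. This holds for every constraint and every ensemble in which different branches of the prefix tree receive independent randomness. For symmetric i.i.d.\ next-token distributions of entropy $H$ on $q$ tokens, filling $m$ tokens before a suffix of $k$ tokens costs $\exp(\min\{mH,k(\log q-H)\}+O(\sqrt{m+k}))$ queries. Meter, rhyme and scattered masks have polynomial cost both when they are loose and when they are tight. At the single critical point between these regimes, length $n$ costs $\exp(\Theta(\sqrt n))$, and we compute the limiting optimal bias exactly.
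\end{abstract}

\section{Introduction}

To inpaint a passage, or to write new words to the meter and rhymes of a poem, is to sample from an autoregressive model conditioned on a set of complete sequences. Pachet and Roy \cite{pachet-roy} showed that the normalization constant of this problem is \#P-hard even for very simple constraints. They stressed that practical procedures carry a hidden bias, and that nobody can usually tell which valid sequences such procedures reach. They placed the boundary of exact tractability at bounded state, where dynamic programming applies \cite{papadopoulos}.

Their reductions use models built to evaluate a Boolean formula. We ask what happens when the model has no bounded state but has not been designed by an adversary. Given a random model, a constraint and a budget of $N$ evaluations, \emph{which valid sequences can be reached, and how much bias is unavoidable?}

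The answer depends on the order in which freedom and constraint occur. Where the model is free, plausible prefixes multiply. Where the constraint is demanding, they are filtered. Neither is costly alone: if nothing is filtered later, any plausible prefix will do, and if there are few prefixes, all of them can be kept. The cost comes from multiplication followed by filtering. A procedure must then either search through the prefixes created or try enough of them for one to pass the filter, and it pays the smaller of the two prices.

Recent work gives sufficient conditions for accurate conditioning, by backtracking \cite{rohatgi} and by sequential Monte Carlo \cite{golowich}. The closest guarantee to ours is that of Golowich et al.\ \cite{golowich}. Under a one-step coverage assumption, they bound the bias of a particle filter by a variance term plus a sum, over positions, of tail probabilities that involve the true continuation masses. Their lower bounds concern particle methods. We seek a quantity that can be read from a single sequence and that bounds the bias of the best possible procedure from both sides.

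Random trees have also been studied in statistical physics and in coding. Addario-Berry and Maillard \cite{addario} proved that paths with a steep stretch are hard to find in the continuous random energy model. For Gibbs sampling in that model and in branching random walks, there are polynomial algorithms at high temperature and superpolynomial lower bounds in certain low-temperature regimes \cite{ho-maillard,ho,lee-wu}. These works treat particular families, without a planted sequence, and do not give matching bounds in the hard regimes. In the sequential decoding of tree codes below capacity, computation is governed by dips of the Fano metric \cite{fano,savage,jacobs-berlekamp}. Our profile is the analogue of that metric, with the sign reversed.

Our contribution is a two-sided, non-asymptotic law. Let $\Pi$ be the prominence of a correctly conditioned sequence of length $n$ over $q$ tokens, and let $B(N)$ be the least bias attainable with $N$ queries. We prove that, for every $h\ge0$,
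\begin{equation}\label{eq:main}
\Pr(\Pi>h)-2n^2Ne^{-h}\;\le\; B(N)\;\le\;\Pr(\Pi>h)+2n^2\sqrt{qe^h/N}.
\end{equation}
There is no assumption on the constraint, and no homogeneity or moment assumption on the model. The same tail probability appears on both sides, so the law determines the whole trade-off between budget and bias, up to a factor polynomial in $n$, $q$ and the accuracy. We then evaluate it for unary constraints, inpainting, meter and rhyme.

\section{Setup}

Let $\Sigma$ be a vocabulary of $q\ge2$ tokens and fix a length $n\ge2$. We write $u\preceq v$ if $u$ is a prefix of $v$, possibly equal to $v$, and we then say that $v$ extends $u$. The empty word is $\varnothing$. Logarithms are natural.

\begin{definition}[Branching ensemble]
Each word $u$ with $|u|<n$ carries a random seed $\omega_u$. The seeds are independent, with arbitrary laws. The next-token distribution $P(\cdot\mid u)$ is a fixed measurable function of $u$ and $(\omega_v)_{v\preceq u}$, and $P(x_{1:t})=\prod_{i\le t}P(x_i\mid x_{1:i-1})$.
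\end{definition}

Dependence along a sequence is thus unrestricted. Two examples will be used below.
\begin{enumerate}[label=(\roman*)]
\item \emph{The i.i.d.\ ensemble.} The vectors $P(\cdot\mid u)=\omega_u$ have a common law $\nu$, invariant under permutations of $\Sigma$. We assume that their entries are bounded below by a positive constant and that they are not almost surely uniform. If $\nu$ has no atoms, no two prefixes share a next-token distribution.
\item \emph{A scrambled model.} Fix any autoregressive model $P_0$ and let each $\omega_u$ be a uniform permutation of $\Sigma$. Put $\phi(\varnothing)=\varnothing$, $\phi(ua)=\phi(u)\,\omega_u(a)$ and $P(a\mid u)=P_0(\omega_u(a)\mid\phi(u))$. This renames the tokens at every prefix and preserves all the surprisal statistics of $P_0$.
\end{enumerate}

A \emph{constraint} is a set $R\subseteq\Sigma^n$ with $\E P(R)>0$. A \emph{procedure} knows $R$ and the ensemble, has private coins, and makes adaptive queries. A query at $u$ returns $(\omega_v)_{v\preceq u}$, and hence $P(\cdot\mid u)$. The output $\widehat X$ is a sequence or a failure symbol. The procedure has \emph{budget} $N\ge1$ if, for every value of the seeds, it makes at most $N$ queries in expectation.

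\begin{definition}[Bias]
Let $Z=P(R)/\E P(R)$, and let $\widehat P$ be the law of $\widehat X$ given the seeds. The bias of the procedure is
\[
\E\bigl[Z\; d_{\mathrm{TV}}\bigl(\widehat P,\,P(\cdot\mid R)\bigr)\bigr].
\]
We write $B(N)$ for the infimum of the bias over procedures with budget $N$, and we put $N(\varepsilon)=\inf\{N\ge1:B(N)\le\varepsilon\}$.
\end{definition}

Let $\Q$ be the law under which the seeds have density $Z$ and, given the seeds, $X\sim P(\cdot\mid R)$. The factor $Z$ comes from the following experiment. Draw a model, draw $X\sim P$, and record some \emph{form} of $X$, such as its unmasked tokens or its rhymes. Then ask for a sample with the same form. By Bayes' rule, given that the requested set is $R$, the model and $X$ have law $\Q$. The expected total variation error in this experiment is therefore the average of the bias over forms. Both sides of \eqref{eq:main} can be averaged in the same way, so our bounds also hold for the whole experiment.

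For $|u|\le n$, let $\cO_u$ be the $\sigma$-field generated by the seeds of the words that do not extend $u$. Define
\[
Z(u)=\frac{P(\{x\in R:x\succeq u\})}{\E P(R)},
\qquad
w(u)=\E[Z(u)\mid\cO_u].
\]
Thus $Z(u)$ is the normalized mass of the valid completions of $u$, and $w(u)$ is its forecast before looking below $u$. By independence, $w(u)$ depends only on the seeds of the strict prefixes of $u$. A query at $u$ therefore determines $w(ua)$ for every token $a$. We have $w(\varnothing)=1$, and $w(x)=Z(x)$ when $|x|=n$. The tower property gives
\begin{equation}\label{eq:mart}
\E\Bigl[\sum_{v\succeq u,\ |v|=t}w(v)\Bigm|\cO_u\Bigr]=w(u)
\qquad(|u|\le t\le n).
\end{equation}
In particular $W_t=\sum_{|v|=t}w(v)$ has mean one. Outside a null set, which we discard, $w(u)=0$ implies that $w$ vanishes on every extension of $u$.

\begin{definition}[Prominence]
The prominence of a real sequence $S_0,\dots,S_n$ is
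\[
\prom(S)=\max_{s\le t\le r}\ \min\{S_t-S_s,\ S_t-S_r\}.
\]
If $x\in\Sigma^n$ and $w(x)>0$, the profile of $x$ is $S_t(x)=-\log w(x_{1:t})$, and $\Pi(x)$ is its prominence. We write $\Pi=\Pi(X)$ and $\cH_h=\{x:w(x)>0,\ \Pi(x)>h\}$.
\end{definition}

\begin{lemma}\label{lem:peak}
If $s\le t\le t'\le r$, then $\prom(S)\ge\min\{S_t-S_s,\ S_{t'}-S_r\}$. Prominence is unchanged by reversing time or adding a constant. It changes by at most $2\eta$ if every term changes by at most $\eta$.
\end{lemma}

\begin{proof}
For the first claim, take as the peak whichever of $t$ and $t'$ has the larger value of $S$. The other claims are immediate from the definition.
\end{proof}

\section{Sequences that no procedure reaches}

A procedure could cross a high peak in two ways. It could guess the prefix of $X$, which the rise makes unlikely. It could also find another prefix that happens to admit an excellent continuation, which the fall makes unlikely. The second estimate follows the steep-path idea of \cite{addario}. Separating the two cases is a form of the spine decomposition for size-biased trees \cite{lyons}.

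\begin{theorem}\label{thm:lower}
For every branching ensemble, every constraint, every $h\ge0$ and every procedure with budget $N$,
\[
\Q(\widehat X\in\cH_h)\le 2n^2Ne^{-h}.
\]
Consequently $B(N)\ge\Q(\Pi>h)-2n^2Ne^{-h}$.
\end{theorem}

\begin{proof}
Fix a word $v$ of length $t$, with $1\le t<n$. Let $\chi_v$ be the indicator that some query, or the output, extends $v$. Until the first such query, the procedure sees no seed of an extension of $v$. Hence $\chi_v$ is determined by $\cO_v$ and the coins. Each query, and the output, accounts for at most one word of length $t$, so
\begin{equation}\label{eq:count}
\E\Bigl[\sum_{|v|=t}\chi_v\Bigm|\text{seeds}\Bigr]\le N+1.
\end{equation}
Define the events
\[
\mathrm{Up}_v=\Bigl\{0<w(v)<e^{-h}\max_{s<t}w(v_{1:s})\Bigr\},
\qquad
\mathrm{Down}_v=\Bigl\{\max_{v'\succeq v}w(v')>e^hw(v)\Bigr\}.
\]
If $\widehat X\in\cH_h$, then both events occur for some such $v$ with $\chi_v=1$.

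The event $\mathrm{Up}_v$ belongs to $\cO_v$. Given $\cO_v$, reveal the remaining seeds one level at a time. By \eqref{eq:mart}, the total weight of the extensions of $v$ at successive levels is a nonnegative martingale starting from $w(v)$. The maximal inequality gives $\Pr(\mathrm{Down}_v\mid\cO_v)\le e^{-h}$ on $\mathrm{Up}_v$.

Now write $Z=Z(v)+(Z-Z(v))$. The first term has conditional mean $w(v)$, and the second is $\cO_v$-measurable. Conditioning on $\cO_v$ and the coins, we obtain
\begin{align*}
\E[Z\chi_v\one_{\mathrm{Up}_v}\one_{\mathrm{Down}_v}]
&\le \E[w(v)\chi_v\one_{\mathrm{Up}_v}]+e^{-h}\,\E[(Z-Z(v))\chi_v]\\
&\le e^{-h}\,\E[(W_0+\dots+W_{t-1}+Z)\chi_v].
\end{align*}
By \eqref{eq:count}, the sum over $|v|=t$ is at most $(t+1)(N+1)e^{-h}$. Summing over $t$ proves the first claim.

For fixed seeds, the total variation distance is at least $P(\cH_h\mid R)-\widehat P(\cH_h)$. Multiplying by $Z$ and taking expectations proves the second.
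\end{proof}

\begin{remark}
In the SAT construction of \cite{pachet-roy}, replace the formula by a random truth table that accepts each of the $2^m$ assignments independently with probability $\rho$. Every valid sequence of positive probability then has a profile that rises by $m\log2$ and falls by $\log(1/\rho)$. The construction is a single peak, with $e^{\Pi}=\min\{2^m,1/\rho\}$.
\end{remark}

\section{Stochastic beam sampling}

We next show that high peaks are the only obstacle. The sampler uses the threshold pruning of Fearnhead and Clifford \cite{fearnhead}, with a simpler threshold and independent coins. Related unbiased beams have been used for language models in \cite{snaebjarnarson}.

Fix a real width $M\ge1$. Each word $u$ receives a multiplier $\kappa(u)\ge0$, starting from $\kappa(\varnothing)=1$. Put $g(u)=\kappa(u)w(u)$ and $G_t=\sum_{|u|=t}g(u)$, and call $u$ a \emph{candidate} if $g(u)>0$. For $t=0,\dots,n-1$, keep each candidate $u$ of length $t$ independently with probability
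\[
\pi(u)=\min\{1,\ Mg(u)/G_t\}.
\]
Query the kept words. Put $\kappa^+(u)=\kappa(u)/\pi(u)$ for these words and $\kappa^+(u)=0$ for all other words of length $t$. Then set $\kappa(ua)=\kappa^+(u)$ for every token $a$. At the end, output $x$ with probability $g(x)/G_n$, or fail if no candidate remains.

Only candidates need to be stored. The probabilities $\pi(u)$ sum to at most $M$ at each level, so the sampler has budget $nM$.

\begin{theorem}\label{thm:upper}
For every branching ensemble, every constraint, every $h\ge0$ and every $N\ge n$, the stochastic beam of width $M=N/n$ has bias at most
\[
\Q(\Pi>h)+2n^2\sqrt{qe^h/N}.
\]
\end{theorem}

\begin{proof}
Let $\cF_t$ be generated by the seeds and coins at levels less than $t$. It determines $w$, $\kappa$, $g$ and $\pi$ up to level $t$.

\medskip\noindent\emph{Step 1: reduction to the total weight.}
Given the seeds, $\kappa(u)$ has mean one whenever $w(u)>0$, by induction on $|u|$. Hence $\E[g(u)\mid\text{seeds}]=w(u)$ and $\E G_t=1$. Fix seeds with $Z>0$. Both $\widehat P(x)$ and $P(x\mid R)=w(x)/Z$ are at least
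\[
\E\bigl[g(x)/\max\{G_n,Z\}\bigm|\text{seeds}\bigr].
\]
Summing over $x$ shows that the total variation distance is at most $\E[(1-G_n/Z)_+\mid\text{seeds}]$. The bias is therefore at most $\E(Z-G_n)_+$.

\medskip\noindent\emph{Step 2: two sources of error.}
Call $u$ \emph{low} if $w(u)>0$ and its profile has not yet risen by more than $h$, that is,
\[
w(u_{1:t})\ge e^{-h}w(u_{1:s})\qquad\text{for all }s\le t\le|u|.
\]
Prefixes of low words are low. Call a candidate $u$ with $|u|<n$ \emph{exposed} if $\pi(u)<1$, and \emph{bad} if it is both low and exposed. Let $\cC_t$ be the set of candidates of length $t$ with no bad strict prefix. Put
\[
Z^*(u)=\sum_{x\in\Sigma^n\setminus\cH_h,\ x\succeq u}w(x),
\qquad
Y_t=\sum_{u\in\cC_t}\kappa(u)Z^*(u).
\]
Then $Y_0\le Z$, $\E(Z-Y_0)=\Q(\Pi>h)$ and $Y_n\le G_n$. Moreover, $Y_{t+1}$ is the sum of $\kappa^+(u)Z^*(u)$ over the words $u\in\cC_t$ that are not bad. A low candidate that is not bad has $\kappa^+(u)=\kappa(u)$. Therefore $Y_t-Y_{t+1}=\Lambda_t+\Delta_t$, where
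\[
\Lambda_t=\sum_{u\in\cC_t\text{ bad}}\kappa(u)Z^*(u),
\qquad
\Delta_t=\sum_{u\in\cC_t\text{ not low}}\bigl(\kappa(u)-\kappa^+(u)\bigr)Z^*(u).
\]
It follows that
\begin{equation}\label{eq:split}
\E(Z-G_n)_+\le\Q(\Pi>h)+\sum_{t<n}\bigl(\E\Lambda_t+\E|\Delta_t|\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: before a rise, little weight is exposed.}
The root is not exposed, so $\Lambda_0=0$. Fix $u$ of length $t$, with $1\le t<n$. For $1\le s\le t$, let $U_s(u)\in\cF_{s-1}$ be the event that the prefixes of $u$ of lengths $0,\dots,s-1$ are all unexposed candidates. If $u\in\cC_t$ is bad, then $U_t(u)$ occurs, so $\kappa(u)=1$ and $w(u)<G_t/M$. Since $\E[Z^*(u)\mid\cF_t]\le w(u)$,
\begin{equation}\label{eq:lambda}
\E\Lambda_t\le\frac1M\sum_{|u|=t}\E\bigl[\one_{\{u\text{ low}\}}\one_{U_t(u)}G_t\bigr].
\end{equation}

For a nonempty word $v$, let $b(v)$ be the sum of $w$ over $v$ and its $q-1$ siblings. Let $\cG$ be generated by the seeds of the strict prefixes of $u$. It determines whether $u$ is low, and it determines every $b(u_{1:s})$. We have $G_1=b(u_{1:1})$. For $1\le s<t$, on $U_{s+1}(u)$, the children of $u_{1:s}$ contribute exactly $b(u_{1:s+1})$ to $G_{s+1}$. Any other candidate $v$ of length $s$ has a seed independent of $\cF_s\vee\cG$, so by \eqref{eq:mart} its children contribute $g(v)$ in conditional expectation. Thus
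\[
\E[\one_{U_{s+1}(u)}G_{s+1}\mid\cG]\le\E[\one_{U_s(u)}G_s\mid\cG]+b(u_{1:s+1}),
\]
and by induction $\E[\one_{U_t(u)}G_t\mid\cG]\le\sum_{s=1}^tb(u_{1:s})$.

If $u$ is low, then $1\le e^hw(u)/w(u_{1:s})$ for each $s$. Substitute these two bounds in \eqref{eq:lambda} and group the words $u$ by their prefix $v=u_{1:s}$:
\[
\E\Lambda_t\le\frac{e^h}{M}\sum_{s=1}^t\sum_{|v|=s}
\E\Bigl[\one_{\{w(v)>0\}}\frac{b(v)}{w(v)}\sum_{u\succeq v,\ |u|=t}w(u)\Bigr].
\]
Since $b(v)$ is $\cO_v$-measurable, \eqref{eq:mart} bounds each expectation by $\E b(v)$. Finally $\sum_{|v|=s}b(v)=qW_s$, so
\begin{equation}\label{eq:first}
\E\Lambda_t\le nqe^h/M.
\end{equation}

\medskip\noindent\emph{Step 4: after a rise, pruning has small variance.}
Suppose that $w(u)>0$ and that $u$ is not low, and put $K=e^hw(u)$. By Lemma~\ref{lem:peak}, a sequence $x$ that contributes to $Z^*(u)$ has $w(v)\le K$ whenever $u\preceq v\preceq x$. Expand the square and group pairs of distinct sequences by their longest common prefix $v$:
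\[
Z^*(u)^2\le KZ(u)+\sum_{v\succeq u,\ |v|<n}\ \sum_{a\ne a'}Z(va)\,Z(va')\,\one_{\{w(va')\le K\}}.
\]
The $\sigma$-field $\cO_{va'}$ determines $Z(va)$ and the indicator. Conditioning on it replaces $Z(va')$ by $w(va')$, which is at most $K$ when the indicator is one. At each level, the sum of $Z(va)$ over $v$ and $a$ equals $Z(u)$. Hence
\[
\E[Z^*(u)^2\mid\cO_u]\le\bigl(1+(q-1)n\bigr)Kw(u)\le nqe^hw(u)^2.
\]
Given $\cF_t$ and all the seeds, the variables $\kappa(u)-\kappa^+(u)$, for candidates $u$ of length $t$, are independent and centered. Their variances satisfy
\[
\kappa(u)^2\,\frac{1-\pi(u)}{\pi(u)}\le\kappa(u)^2\,\frac{G_t}{Mg(u)}.
\]
Combining the last two displays gives
\[
\E[\Delta_t^2\mid\cF_t]\le\frac{nqe^hG_t}{M}\sum_{u\in\cC_t}\frac{\kappa(u)^2w(u)^2}{g(u)}\le\frac{nqe^h}{M}\,G_t^2.
\]
By the conditional Cauchy--Schwarz inequality and $\E G_t=1$,
\begin{equation}\label{eq:second}
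\E|\Delta_t|\le\sqrt{nqe^h/M}.
\end{equation}

To conclude, put $\gamma=n^3qe^h/M=n^4qe^h/N$. By \eqref{eq:split}, \eqref{eq:first} and \eqref{eq:second}, we have $\E(Z-G_n)_+\le\Q(\Pi>h)+\gamma+\sqrt\gamma$. This proves the claim when $\gamma\le1$. When $\gamma>1$, it follows from $\E(Z-G_n)_+\le1$.
\end{proof}

\begin{remark}
Since $\E G_n=\E Z$, we have $\E|G_n-Z|=2\,\E(Z-G_n)_+$. The same run therefore estimates the normalization constant $P(R)$, by $G_n\,\E P(R)$. Under $\Q$, its mean relative error is at most twice the bound of Theorem~\ref{thm:upper}.
\end{remark}

\section{The prominence law}

The two theorems prove \eqref{eq:main}, whose upper bound is trivial when $N<n$. In terms of cost, they say that $\log N(\varepsilon)$ is a quantile of the prominence, up to a logarithmic error. Let $h_\varepsilon=\min\{h\ge0:\Q(\Pi>h)\le\varepsilon\}$.

\begin{corollary}\label{cor:law}
For every branching ensemble, every constraint and $0<\eta<\min\{\varepsilon,1-\varepsilon\}$,
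\[
h_{\varepsilon+\eta}-\log\frac{2n^2}{\eta}\;\le\;\log N(\varepsilon)\;\le\;h_{\varepsilon-\eta}+\log\frac{4qn^4}{\eta^2}.
\]
The upper bound is attained by the stochastic beam.
\end{corollary}

\begin{proof}
If $B(N)\le\varepsilon$, apply Theorem~\ref{thm:lower} with $h=\log(2n^2N/\eta)$. It gives $\Q(\Pi>h)\le\varepsilon+\eta$, so $h\ge h_{\varepsilon+\eta}$. For the upper bound, apply Theorem~\ref{thm:upper} with $h=h_{\varepsilon-\eta}$ and $N=4qn^4e^h/\eta^2$.
\end{proof}

In our two examples the profile separates into a model term and a constraint term. Let $\mu(u)$ be the fraction of $R$ that extends $u$. Define the surprisals and the information imposed by the constraint as
\[
\ell_i=-\log P(X_i\mid X_{1:i-1}),
\qquad
I_t=\log\bigl(q^t\mu(X_{1:t})\bigr).
\]

\begin{lemma}\label{lem:profile}
For the i.i.d.\ ensemble and for a scrambled model, $w(u)=q^{|u|}\mu(u)P(u)$, so that
\[
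S_t(X)=\ell_1+\dots+\ell_t-I_t.
\]
Under $\Q$, the sequence $X$ is uniform on $R$ and independent of $(\ell_i)$. For a scrambled model, $(\ell_i)$ has the law of the surprisals of an unconstrained sample of $P_0$. For the i.i.d.\ ensemble, the $\ell_i$ are independent copies of $-\log p(a)$, where $p\sim\nu$ and $a\sim p$.
\end{lemma}

\begin{proof}
In both cases $\E[P(a\mid u)\mid\cO_u]=1/q$. Hence $\E[P(x)\mid\cO_u]=P(u)q^{|u|-n}$ for every complete $x\succeq u$, and $\E P(R)=|R|q^{-n}$. This gives the formula for $w$. It also shows that $\Q(X=x)=\E w(x)=1/|R|$ for $x\in R$, and that the seeds have density $q^nP(x)$ given $X=x$.

For a scrambled model, $\phi(x)$ is uniform on $\Sigma^n$ under the original law, and the density is $q^nP_0(\phi(x))$. Given $X=x$, the word $\phi(x)$ therefore has law $P_0$. For the i.i.d.\ ensemble, the density is a product of factors $qP(x_i\mid x_{1:i-1})$ involving distinct seeds, so the $\ell_i$ remain independent. By symmetry, for any bounded measurable $\psi$,
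\[
\E_\nu\bigl[q\,p(x_i)\,\psi(-\log p(x_i))\bigr]=\E_\nu\sum_ap(a)\,\psi(-\log p(a)),
\]
which identifies their law. In neither case does the law depend on $x$.
\end{proof}

In these examples the beam uses only next-token probabilities, and it need not know $\nu$ or $P_0$. If $R$ is given by a deterministic automaton, $\mu$ is obtained by counting paths, and each query comes with polynomially many arithmetic operations. The cost can also be predicted without any conditioning: one free sample of the model and one uniform element of $R$ give a sample of $\Pi$.

\section{Unary constraints and inpainting}

In this section and the next we fix an i.i.d.\ ensemble, and probabilities refer to $\Q$. Let $H$ be the mean of $\ell_i$, which is the mean next-token entropy, and let $D=\log q-H$. Our assumptions on $\nu$ imply that $H,D>0$ and that $\ell_i$ is bounded with positive variance.

\begin{corollary}\label{cor:unary}
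Let $R=A_1\times\dots\times A_n$, with nonempty $A_i\subseteq\Sigma$, and put $f(t)=tH-\sum_{i\le t}\log(q/|A_i|)$. For fixed $\varepsilon\in(0,1)$,
\[
\log N(\varepsilon)=\prom(f)+O(\sqrt n),
\]
where the constant depends only on $\nu$ and $\varepsilon$. In particular, for a gap of $m$ tokens between any prescribed prefix and a prescribed suffix of $k$ tokens,
\[
\log N(\varepsilon)=\min\{mH,\ kD\}+O(\sqrt n).
\]
\end{corollary}

\begin{proof}
Here $I_t=\sum_{i\le t}\log(q/|A_i|)$, so $S_t(X)-f(t)=\sum_{i\le t}(\ell_i-H)$. By Kolmogorov's inequality,
\begin{equation}\label{eq:kolm}
\max_{t\le n}\Bigl|\sum_{i\le t}(\ell_i-H)\Bigr|\le C\sqrt n
\end{equation}
except with probability $O(C^{-2})$. By Lemma~\ref{lem:peak}, every fixed quantile of $\Pi$ is then $\prom(f)+O(\sqrt n)$, and Corollary~\ref{cor:law} applies. For a single gap, $f$ decreases along the prefix, rises by $mH$ along the gap, and falls by $kD$ along the suffix.
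\end{proof}

The two terms have simple meanings. One can enumerate the roughly $e^{mH}$ typical fillings, or use importance sampling with roughly $e^{kD}$ proposals, the sample size given by the rule of Chatterjee and Diaconis \cite{chatterjee}. No procedure improves on the better of these exponents. A suitably placed gap is in fact the hardest constraint of all.

\begin{corollary}
Fix $\varepsilon\in(0,1)$. Then
\[
\max_{R}\ \log N(\varepsilon)=\frac{HD}{\log q}\,n+O(\sqrt n),
\]
where $R$ ranges over all nonempty subsets of $\Sigma^n$. In particular, no constraint costs more than $q^{n/4}e^{O(\sqrt n)}$ queries.
\end{corollary}

\begin{proof}
For the lower bound, take a gap of $\lfloor nD/\log q\rfloor$ tokens followed by a prescribed suffix.

For the upper bound, $I_r-I_t\le(r-t)\log q$ always holds when $t\le r$. Since $X$ is uniform on $R$, the variable $e^{-(I_t-I_s)}=q^{s-t}\mu(X_{1:s})/\mu(X_{1:t})$ has mean at most one when $s\le t$. By Markov's inequality and a union bound, $I_t-I_s\ge-\sqrt n$ for all $s\le t$, except with probability $n^2e^{-\sqrt n}$. On this event and \eqref{eq:kolm}, every rise ending at $t$ is at most $tH+O(\sqrt n)$, and every fall starting at $t$ is at most $(n-t)D+O(\sqrt n)$. Finally,
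\[
\min\{tH,(n-t)D\}\le\frac{nHD}{H+D}\le\frac n4\log q,
\]
and Corollary~\ref{cor:law} applies.
\end{proof}

\section{Metrical and rhyme constraints}

Poetic forms spread their demands along the text. Fix $k$ and divide a sequence of length $n=kL$ into $L$ lines of $k$ tokens. Let $F$ be a function from $\Sigma^k$ to a finite set of labels. It may record the syllable count of a line, its stress pattern, the rhyme class of its last token, or all of these. We also allow $F$ to be random, with an independent copy for each line, known to the procedure. A random mask is the case $k=1$ in which $F$ is the identity with probability $\rho$ and constant otherwise.

We draw $X\sim P$ and ask for a sample whose lines have the same labels as those of $X$. In this section, $\Q$ and the bias are averaged over these forms, and $B(N)$ and $N(\varepsilon)$ refer to the averaged bias. For a uniform $U\in\Sigma^k$, with $U$, $F$ and the surprisals independent, put
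\[
J=\log\frac{q^k}{|F^{-1}(F(U))|},
\qquad
\xi=\ell_1+\dots+\ell_k-J.
\]
Let $d=kH-\E J$ and $\sigma^2>0$ be the mean and variance of $\xi$. Thus $d$ is the entropy that the model supplies per line, minus the information that the form demands. When $d\ne0$, define
\[
\theta=\sup\bigl\{\lambda\ge0:\E e^{-\lambda\operatorname{sgn}(d)\xi}\le1\bigr\}\in(0,\infty].
\]

\begin{theorem}\label{thm:lines}
Fix $\nu$, $k$ and the law of $F$.
\begin{enumerate}[label=(\roman*)]
\item If $d\ne0$, whatever its sign, then $N(\varepsilon)\le(n/\varepsilon)^{O(1)}$. For fixed $\varepsilon\in(0,1)$,
\[
n^{1/\theta-2-o(1)}\le N(\varepsilon)\le n^{1/\theta+4+o(1)}.
\]
\item If $d=0$, then $N(\varepsilon)=\exp(\Theta(\sqrt n))$ for fixed $\varepsilon\in(0,1)$. More precisely, for every $z>0$,
\[
\lim_{L\to\infty}B\bigl(e^{z\sigma\sqrt L}\bigr)=\Psi(z):=8\sum_{j\ge1}(-1)^{j-1}j\,\overline\Phi(2jz),
\]
where $\overline\Phi$ is the standard normal upper tail. The stochastic beam attains this limit.
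\end{enumerate}
\end{theorem}

\begin{proof}
After averaging over forms, $X$ is uniform on $\Sigma^n$ and independent of the labeling functions. Each requested set is a product over lines, so $I_{jk}$ is a sum of $j$ independent copies of $J$. By Lemma~\ref{lem:profile}, $T_j=S_{jk}(X)$ is a random walk with step $\xi$. The increments of $S(X)$ are bounded, because $\mu(X_{1:t})/\mu(X_{1:t-1})\in[q^{-k},1]$. Lemma~\ref{lem:peak} therefore gives $\Pi=\prom(T)+O(1)$.

\medskip\noindent(i) The reversed walk $T_{L-j}-T_L$ has step $-\xi$ and the same prominence, so we may assume $d>0$. For any finite $\lambda\in(0,\theta]$, the process $e^{-\lambda T_j}$ is a supermartingale. Applying the maximal inequality from each starting time gives
\[
\Q(\prom(T)>h)\le\Q\Bigl(\max_{i\le j}(T_i-T_j)>h\Bigr)\le Le^{-\lambda h}.
\]
Theorem~\ref{thm:upper}, with $h=\lambda^{-1}\log(2L/\varepsilon)+O(1)$, now gives $N(\varepsilon)=O(n^{4+1/\lambda}\varepsilon^{-2-1/\lambda})$. Both upper bounds follow.

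The lower bound is trivial if $\theta=\infty$. Otherwise $\E e^{-\theta\xi}=1$, and by strict convexity the step has negative mean under the law tilted by $e^{-\theta\xi}$. Let $\tau$ be the first time at which $T_\tau<-h$. For a suitable constant $C$ and all large $h$, the tilted probability of $\{\tau\le Ch\}$ is at least $1/2$. Steps are bounded, so $T_\tau\ge-h-O(1)$. Changing back to the original law gives
\[
\Q(\tau\le Ch)\ge ce^{-\theta h}
\]
for a constant $c>0$. Fix $\alpha\in(0,1)$ and take $h=(\alpha/\theta)\log L$. The second half of the walk contains $\Omega(L/\log L)$ disjoint windows of length $\lceil Ch\rceil$. Each contains a fall greater than $h$ with probability at least $cL^{-\alpha}$, independently of the others. So one of them does, with probability tending to one. The first half rises by more than $h$ with probability tending to one, by the law of large numbers. Lemma~\ref{lem:peak} gives $\Q(\prom(T)>h)\to1$. Apply Corollary~\ref{cor:law} and let $\alpha$ tend to one.

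\medskip\noindent(ii) The definition of prominence and Lemma~\ref{lem:peak} extend unchanged to continuous functions. By Donsker's theorem, $\Pi/(\sigma\sqrt L)$ converges in law to $\prom(V)$, where $V$ is a standard Brownian motion restricted to $[0,1]$.

We compute this law by alternating rises and falls, as in the work of Neveu and Pitman \cite{neveu}. Let $\tau_1$ be the first time at which $V$ exceeds its running minimum by $z$. Let $\tau_2$ be the additional time until $V$ lies $z$ below its maximum since $\tau_1$. A peak with a rise of at least $z$ cannot occur before $\tau_1$. Together with Lemma~\ref{lem:peak}, this shows that
\[
\{\prom(V)\ge z\}=\{\tau_1+\tau_2\le1\}.
\]
By L\'evy's theorem, $V$ minus its running minimum has the law of $|V|$. By symmetry and the strong Markov property, $\tau_1$ and $\tau_2$ are therefore independent copies of the exit time of $V$ from $(-z,z)$. For $\lambda>0$,
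\[
\E e^{-\lambda(\tau_1+\tau_2)}=\frac1{\cosh^2(z\sqrt{2\lambda})}=4\sum_{j\ge1}(-1)^{j-1}j\,e^{-2jz\sqrt{2\lambda}}.
\]
The exponential in the $j$th term is the Laplace transform of the hitting time of level $2jz$, and that time is at most one with probability $2\overline\Phi(2jz)$. The series converges absolutely, so it can be inverted term by term. This yields $\Pr(\prom(V)\ge z)=\Psi(z)$, which is continuous for $z>0$.

Take $N=e^{z\sigma\sqrt L}$. Apply Theorem~\ref{thm:lower} with $h=\log N+3\log n$ and Theorem~\ref{thm:upper} with $h=\log N-5\log n$. Both error terms vanish, and both tail probabilities tend to $\Psi(z)$. By Brownian scaling, $\Psi(z)$ tends to one as $z\to0$ and to zero as $z\to\infty$, which gives the order of $N(\varepsilon)$.
\end{proof}

\begin{remark}
For a random mask, $d=H-\rho\log q$. Inpainting has polynomial cost for every revealed fraction $\rho$ except $\rho=H/\log q$. Near that value, a Taylor expansion gives $1/\theta\sim\sigma^2/(2|d|)$, so the degree of the best possible polynomial diverges from both sides. If the revealed tokens are instead gathered into a suffix, the cost is exponential for every $\rho\in(0,1)$, by Corollary~\ref{cor:unary}.
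\end{remark}

\section{Discussion}

The two easy regimes of Theorem~\ref{thm:lines} are easy for opposite reasons. Under a loose form the profile drifts upward and has no large fall, as for a branching random walk at high temperature \cite{ho-maillard,lee-wu}. Under a tight form it drifts downward and has no large rise, as in sequential decoding below capacity \cite{savage}. Prominence accounts for both, for the critical point between them, and for any alternation of loose and tight passages. It also reveals a symmetry. Reversing the profile in time leaves the cost unchanged up to polynomial factors, although the model itself runs only from left to right.

The unavoidable part of the bias can be observed. The prominence of an output is computed with at most $n$ queries. By Theorem~\ref{thm:lower}, comparing it with $\log(2n^2N/\eta)$ distinguishes one output of any procedure with budget $N$ from one correct sample. By Theorem~\ref{thm:upper}, the advantage of this test is at least $B(8qn^6N/\eta^3)-2\eta$. Any bias that survives a polynomial increase of the budget thus appears as an identifiable set of missing sequences.

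The results have three limits. First, they concern query access and small positive bias, and they leave a polynomial gap that we have not tried to close. Second, models are weighted by the probability they give to the constraint. This is the right average when the form comes from a sample of the model, but a form chosen independently of the model may have a different cost. Third, distinct branches must receive independent randomness. A trained network shares its parameters across prefixes, and a procedure might exploit this, as dynamic programming does for Markov models. Our theorems apply to the scrambled version of any such network. We make no claim about the network itself.

\section{Conclusion}

For branching ensembles of autoregressive models, coverage and bias are governed by one statistic. A budget of $N$ queries cannot reach valid sequences whose prominence is much larger than $\log N$, and a stochastic beam with a polynomially larger budget loses little more than their mass. A long gap followed by a long suffix is exponentially hard. Meter, rhyme and scattered masks have polynomial cost without any bounded state, unless the information they demand exactly balances the entropy of the model.

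\end{document}
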